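# Adiabatic Stochastic Games: Convergence of Value Iteration without Ergodicity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Value Iteration is the basic algorithm for Markov Decision Processes (MDPs) and zero-sum stochastic games. When the environment drifts, its undiscounted analysis usually rests on uniform mixing or on a fixed chain structure. In this paper we remove both assumptions. We prove that every finite zero-sum stochastic game whose data vary slowly and subanalytically with the stage and the horizon has a limit value. Transition probabilities may vanish along the way, so recurrent classes may split and merge. This extends the Bewley–Kohlberg theorem to non-stationary games. The proof rests on an adiabatic theorem without a gap condition: along any definable path of sup-norm nonexpansive maps, bounded damped iterates have finite length, with one bound for all monotone schedules. We also show that, when biases are bounded, acting online on the damped iterates loses only a bounded total reward.

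## 1 Introduction

### 1.1 Markov Decision Processes and Stochastic Games

In a zero-sum stochastic game [1], two opponents choose actions at every stage. The actions and the current state determine a reward and the law of the next state. An MDP is the case in which the minimizer has only one action. Value Iteration computes the total value $v_n$ of the $n$-stage problem by applying one operator $n$ times.

Bewley and Kohlberg [2] proved that $v_n/n$ converges in every finite game. Their theorem makes no assumption on the transition structure, but the game must be the same at every stage.

### 1.2 Non-stationary Environment

Duong, Nguyen-Huu and Nguyen [3] asked what happens when the model moves while the algorithm runs. In their adiabatic MDP, step $n$ uses the transition law

$$P_n=\Phi(n)P_0+(1-\Phi(n))P_f,\qquad \Phi(n)\to0. \tag{1}$$

They bound the distance from $v_n/n$ to the optimal gain of the final model, and they propose acting on each iterate as soon as it is computed. Their analysis requires an ergodicity coefficient $\gamma<1$, meaning that any two state-action pairs have a common successor.

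This condition plays the role of the spectral gap in quantum mechanics. Without it, a transition of small probability competes with the drift of the environment. No speed is then slow enough for the iterates to follow the frozen models, and it is not clear that a limit exists.

### 1.3 Related Work

Federgruen and Schweitzer [4] studied Value Iteration for MDPs with converging parameters, using geometric convergence of the parameters in the undiscounted case. Kovchegov [5] proved an adiabatic theorem for mixing Markov chains. Adiabatic theorems without a gap are known for linear evolutions with a regular family of spectral projections [6, 7]. Two-time-scale Markov chains with a given class decomposition are treated in [8], and uncontrolled chains with vanishing transitions in [9].

For games, Neyman [10] and Bolte, Gaubert and Vigeral [11] extended the Bewley–Kohlberg theorem to a single semialgebraic or definable nonexpansive operator. Vigeral [12] compared the iterates with evolution equations, including equations with a varying discount rate. Ziliotto [13] studied general stage weights. In these works the underlying game is fixed. To our knowledge, the existence of a limit value for finite games with drifting transitions and changing supports has not been established.

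We borrow several ideas. Bounding lengths through definability goes back to Łojasiewicz and Kurdyka [14], for gradient flows. Proposition 2 adapts the curve-selection argument of Daniilidis and Drusvyatskiy [15]. The geometric weights and block deletion in Appendix A follow Zolotov's proof [16] that self-contracted curves have finite length, a theorem due in normed spaces to Stepanov and Teplitskaya [17]. Our use of resolvents comes from nonlinear semigroup theory [18].

### 1.4 Our Contribution

We prove three results, none of which assumes ergodicity or aperiodicity.

1. Bounded damped iterates along a definable path of nonexpansive maps have finite length. The bound does not depend on the speed at which the path is traversed (Theorem 1).
2. In model (1) with a definable $\Phi$, ordinary Value Iteration has a limit $\lim v_n/n$ for every finite stochastic game (Theorem 2).
3. Every slowly varying subanalytic game has a limit value (Theorem 3). For a path traversed over the whole horizon, the limit satisfies an optimality equation built from the frozen games.

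Section 2 gives the background. Section 3 states the model and proves the main results. Section 4 applies them to online control and queues, and Section 5 concludes. Supporting proofs are in the appendices.

## 2 Mathematical Preliminaries

Throughout, $\|\cdot\|$ is the sup norm, *nonexpansive* means 1-Lipschitz for this norm, and $K=[-1,1]^d$. We write $sp(v)=\max_i v_i-\min_i v_i$. The letter $C$ denotes constants that may change from line to line.

### 2.1 Stochastic Games and Value Iteration

Fix states $1,\dots,d$ and finite action sets. A game $\Gamma=(r,P)$ consists of rewards $r(i,a,b)\in[-1,1]$ and transition probabilities $P(j|i,a,b)$. Its operator is

$$(L_\Gamma v)(i)=\operatorname{val}_{a,b}\Big[r(i,a,b)+\sum_jP(j|i,a,b)v(j)\Big],$$

where val is the value of a matrix game. This operator is nonexpansive for both $\|\cdot\|$ and $sp$.

The *gain* is $g(\Gamma)=\lim L_\Gamma^n0/n$. It is also the limit of the normalized discounted values [2]. For $z\in\mathbb R^d$, we write $\Gamma+z$ for the game obtained by adding $z(i)$ to all rewards in state $i$; its rewards need not lie in $[-1,1]$.

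### 2.2 Definable and Subanalytic Functions

*Definable* refers to a fixed o-minimal structure on the real field. *Subanalytic* means globally subanalytic. This is one such structure, and it contains all semialgebraic functions and all functions analytic on a compact interval. Adding exp gives the larger o-minimal structure $\mathbb R_{\rm an,exp}$. A family is definable if it is jointly definable in its variables and parameters. We use the following standard facts [19, 20].

**(F1)** First-order constructions preserve definability. These include suprema, derivatives, unique fixed points and val. A definable family of nonempty sets has a definable selection.

**(F2)** In a definable family of functions of one variable, each member is $C^1$ and monotone on the pieces of a partition into a uniformly bounded number of points and intervals. Finite sets in a definable family have bounded size. In particular, bounded definable functions of one variable have one-sided limits, and a definable property that holds along a sequence $\epsilon\downarrow0$ holds for all small $\epsilon>0$.

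**(F3)** A definable function on an open set is $C^1$ outside a definable set of smaller dimension. If $f(s,z)$, with $s\in\mathbb R$, is bounded, definable and continuous in $z$, then it is jointly continuous except over finitely many $s$.

Theorem 3 needs two further results.

**(F4) Preparation [21, 23].** The domain of a subanalytic function $\phi(\lambda,s)$ splits into finitely many cells whose $s$-fibres are points or open intervals. On each cell of the second kind,

$$\phi=a(\lambda)\,|s-\theta(\lambda)|^{q}\,U(\lambda,s),$$

where $a,\theta$ are subanalytic, $q\in\mathbb Q$, $s\ne\theta(\lambda)$, $1/C\le U\le C$ and $|s-\theta|\,|\partial_sU|\le C$. The last bound holds because $U$ is an analytic function of bounded monomials in $|s-\theta|$.

Consequently, for $s\in(0,1)$ there is a subanalytic family of finite sets $\Sigma_\lambda\subset[0,1]$ with

$$|\partial_s\phi|\le C|\phi|/\operatorname{dist}(s,\Sigma_\lambda). \tag{2}$$

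Also, a subanalytic function of $\epsilon\downarrow0$ is eventually zero or is asymptotic to $c\epsilon^q$ with $c\ne0$.

**(F5) Integration [22, 23].** If $\phi(\epsilon,s)$ is subanalytic and integrable in $s$ for each $\epsilon$, then $\int\phi(\epsilon,s)\,ds$ is definable in $\mathbb R_{\rm an,exp}$.

## 3 Adiabatic Stochastic Games

### 3.1 Preliminaries on Adiabatic Evolution

The first proposition replaces strict contraction.

**Proposition 1 (A Lipschitz potential).** *There is a constant $C_d$ such that every nonexpansive $T:K\to K$ has a $C_d$-Lipschitz function $V_T:K\to[0,C_d]$ satisfying*

$$V_T\big((1-\alpha)x+\alpha Tx\big)\le V_T(x)-\alpha\|Tx-x\|\qquad(x\in K,\ 0\le\alpha\le1/2).$$

*If $T$ ranges over a definable family, so does $V_T$.*

*Proof.* See Appendix A.

The Lipschitz bound and definability allow $T$ to move, by the next proposition.

**Proposition 2 (Bounded variation).** *Let $f_{\lambda,s}:K\to\mathbb R$, $s\in[0,1]$, be a definable family that is uniformly bounded and uniformly Lipschitz on $K$. There is a constant $C$ such that, for every $\lambda$ and every monotone sequence $(s_n)$,*

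$$\sum_n\sup_K|f_{\lambda,s_{n+1}}-f_{\lambda,s_n}|\le C.$$

*Proof.* See Appendix B.

### 3.2 Problem Formulation

Let $\Gamma(t,N)=(r(t,N),P(t,N))$ be a game for each real $N\ge1$ and $t\in[0,N]$. For integer $N$, put

$$v_0^N=0,\qquad v_{n+1}^N=L_{\Gamma(n,N)}v_n^N .$$

Then $v_N^N$ is the value of the $N$-stage game whose $k$-th stage is played in $\Gamma(N-k,N)$.

**Definition 1 (Adiabatic family).** *The family is adiabatic if $P(t,N)-P(t',N)\to0$ whenever $|t-t'|\le1$ and $\min(t,N-t)\to\infty$.*

Given a continuous path of games $\Gamma_s$, $s\in[0,1]$, and a schedule $\Phi(t)\to0$, the following families are adiabatic:

- $\Gamma_{t/N}$, where the path is traversed over the whole horizon;
- $\Gamma_{\Phi(t)}$, which includes model (1);
- $\Gamma_{\Phi(N-t)}$, where the environment follows the schedule in the order of play.

**A Simple Example.** State 2 is absorbing with reward 1. State 1 has reward 0 and, at iteration $n$, leads to state 2 with probability $\Phi(n)=1/(n+1)$. Induction gives $v_n(1)=(n-1)/2$ for $n\ge1$. Thus $v_n(1)/n\to1/2$. Yet the gain at state 1 equals 1 in every frozen model and 0 in the final model.

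### 3.3 Main Results

**Theorem 1 (Main Result 1).** *Let $T_{\lambda,s}:\mathbb R^d\to\mathbb R^d$, $s\in[0,1]$, be a definable family of nonexpansive maps. There is a constant $C$ with the following property. Take any $\lambda$, any monotone sequence $(s_n)$, any $\alpha_n\in[0,1/2]$, and iterates*

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT_{\lambda,s_n}x_n .$$

*If all $x_n$ and $T_{\lambda,s_n}x_n$ have norm at most $R$, then*

$$\sum_n\|x_{n+1}-x_n\|\le CR.$$

*The same bound holds, for every $\epsilon>0$, for the length of a solution of $\epsilon x'=T_{\lambda,s}x-x$ on a subinterval of $[0,1]$ on which $\|x\|,\|T_{\lambda,s}x\|\le R$.*

*Proof.* Replace $T_{\lambda,s}$ by $x\mapsto T_{\lambda,s}(Rx)/R$, with every coordinate clipped to $[-1,1]$. This is a definable family of nonexpansive self-maps of $K$, with $R$ as an extra parameter, and $x_n/R$ is one of its orbits. So we may assume that $R=1$ and that the maps preserve $K$.

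Let $V_s$ be the potential of $T_{\lambda,s}$. Propositions 1 and 2 give

$$\sum_n\|x_{n+1}-x_n\|\le\sum_n\big[V_{s_n}(x_n)-V_{s_n}(x_{n+1})\big]\le C_d+\sum_n\sup_K|V_{s_{n+1}}-V_{s_n}|\le C.$$

The right side of the differential equation is bounded, Lipschitz in $x$, and continuous except at finitely many times. Hence its Euler polygons converge uniformly to the solution. For mesh at most $\epsilon/2$ they obey the bound just proved, and length is lower semicontinuous. ∎

**Comments on Theorem 1.** The schedule may stall or jump arbitrarily. With $\alpha_n=1/2$, the residuals $\|T_{\lambda,s_n}x_n-x_n\|$ average $O(1/N)$ over $N$ steps.

The theorem is false for Euclidean nonexpansive maps. On $\mathbb C$, let $T_s$ be multiplication by $(1+is)/(1-is)$, and take $s_n=1/n$ and $\alpha_n=1/2$. Then $x_{n+1}=x_n/(1-i/n)$. The modulus has a positive limit while the argument diverges.

**Theorem 2 (Main Result 2).** *Let $\Gamma(t)$, $t\ge0$, be a definable family of games. For any $v_0$, the iterates $v_{n+1}=L_{\Gamma(n)}v_n$ have a limit $\lim v_n/n$, which does not depend on $v_0$.*

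*Proof.* The map $T_tx=L_{\Gamma(t)}(tx)/(t+1)$ preserves $K$ and has Lipschitz constant at most $t/(t+1)$. The vectors $u_n=v_n/n$ satisfy $u_{n+1}=T_nu_n$.

Put $y_1=0$ and $y_{n+1}=(y_n+T_ny_n)/2$. By Theorem 1, with $s=t/(1+t)$, the numbers $\beta_n=\|y_{n+1}-y_n\|$ are summable. Hence $y_n$ converges. Since also $\beta_n=\|y_{n+1}-T_ny_n\|$,

$$(n+1)\|u_{n+1}-y_{n+1}\|\le n\|u_n-y_n\|+(n+1)\beta_n .$$

Summing and applying Kronecker's lemma gives $u_n-y_n\to0$. ∎

**Comments on Theorem 2.** This covers model (1) for arbitrary $P_0,P_f$ and every schedule built from real powers, logarithms and exponentials. The damping appears only in the proof.

In the next theorem, changing the horizon changes the operator used at every step. We must therefore compare different orbits.

**Theorem 3 (Main Result 3).** *Let $\Gamma(t,N)$ be subanalytic and adiabatic. Then*

$$w(s)=\lim_{N\to\infty}v^N_{\lfloor sN\rfloor}/N$$

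*exists for every $s\in[0,1]$. In particular, the $N$-stage games have the limit value $w(1)$.*

*If $\Gamma(t,N)=\Gamma_{t/N}$, then $w$ is locally absolutely continuous outside a finite set, and*

$$w(s)=g\big(\Gamma_s+w(s)-w'(s)\big)\quad\text{for almost every }s. \tag{3}$$

*Proof.* We approximate a continuous-time orbit along a subsequence of horizons. We then certify the approximation by definable inequalities, which must persist for all large horizons.

*Step 1: continuous time.* Put $\epsilon=1/N$ and, suppressing $\epsilon$ from the notation,

$$T_sx=\epsilon L_{\Gamma(s/\epsilon,1/\epsilon)}(x/\epsilon),\qquad F_s=(T_s-\mathrm{Id})/\epsilon .$$

The vectors $x_n=v_n^N/N$ satisfy $x_{n+1}=T_{n\epsilon}x_n$. Let $y=y_\epsilon$ solve $y'=F_s(y)$ on $[0,1]$ with $y(0)=0$. The data are piecewise continuous in $s$, and we read $y'(s)$ as $F_s(y(s))$ at every $s$.

The map $\mathrm{Id}+hF_s$ is nonexpansive for $0\le h\le\epsilon$. So for every absolutely continuous curve $p$,

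$$\frac{d}{ds}\|y-p\|\le\|p'-F_s(p)\|\quad\text{a.e.} \tag{4}$$

Taking $p=0$ gives $\|y(s)\|\le s$, and hence $\epsilon\|y'(s)\|\le2s+\epsilon$.

Let $Q$ be affine with slope $q$. Then $y-Q$ solves the equation of Theorem 1 for the maps $x\mapsto T_s(x+Q(s))-Q(s)-\epsilon q$. These form one definable family. Thus, on every interval $I$,

$$\int_I\|y'-q\|\le C\Big(\sup_I\|y-Q\|+\epsilon\sup_I\|y'-q\|\Big), \tag{5}$$

with $C$ independent of $I,Q,\epsilon$. In particular, $\int_0^1\|y'\|\le C$.

*Step 2: single steps are small.* We claim that

$$\lim_{M\to\infty}\ \limsup_{\epsilon\to0}\ \sup_{s\le1-M\epsilon}\epsilon\|y_\epsilon'(s)\|=0. \tag{6}$$

Otherwise there are $\epsilon_k\to0$ and $s_k$ with $(1-s_k)/\epsilon_k\to\infty$ and $\epsilon_k\|y_{\epsilon_k}'(s_k)\|\ge c>0$. By Step 1, $s_k$ stays away from 0.

Pass to a subsequence along which the transition laws at $s_k$ converge. By Definition 1, the maps $T_{s_k+\epsilon_k\tau}$ converge on $K$ to a single nonexpansive map $T^*$, uniformly for bounded $\tau\le0$. A further subsequence of $y_{\epsilon_k}(s_k+\epsilon_k\tau)$ converges to a solution of $z'=T^*z-z$ on $(-\infty,0]$. This solution has length at most $C$, and $\|z'(0)\|\ge c$.

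Its speed is nonincreasing, because the distance between a solution and its time shift is nonincreasing. Its length is therefore infinite, a contradiction.

*Step 3: cutting the time axis.* Given finite sets $\Theta_\epsilon\subset[0,1]$ containing 0 and 1, call an interval $I=I(\epsilon)$ with subanalytic endpoints a *window* if $|I|=O(\operatorname{dist}(I,\Theta_\epsilon))$. Call a window *early* if $\operatorname{dist}(I,1)/\epsilon\to\infty$. Any other window lies in $[1-M\epsilon,1]$ for some $M$. The following lemma is proved in Appendix C.

**Lemma 1.** *There are a subanalytic family $\Theta_\epsilon$ and an integer $k$ with these properties.*

*(a) Rescale an early window to $[0,1]$. Every sequence $\epsilon\to0$ has a subsequence along which the rescaled $y_\epsilon$ converges uniformly to an absolutely continuous function.*

*(b) For every $\delta>0$, the interval $[0,1]$ can be cut, for small $\epsilon$, into at most $k$ intervals with subanalytic endpoints. Each is a window, or has length at most $\epsilon$, or satisfies $\limsup_{\epsilon\to0}\operatorname{diam}y_\epsilon(I)\le\delta$.*

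*Step 4: a polygon along a subsequence.* Fix $\delta>0$ and any sequence $\epsilon\to0$. From now on, the constants $C$ do not depend on $\delta$.

Apply Lemma 1(b) with $\delta/k$. Choose an integer $M$ so large that the limsup in (6) is below $\delta/k$ and all windows of the partition that are not early lie in $[1-M\epsilon,1]$. Restrict the partition to $[0,1-M\epsilon]$. On each remaining interval that is not an early window, the limsup of $\operatorname{diam}y_\epsilon$ is at most $\delta/k$.

Pass to a subsequence along which Lemma 1(a) applies to every early window. Subdivide each such window so that the derivative of its limit function is within $\delta/k$, in $L^1$, of the derivative of its polygonal interpolant.

We obtain subanalytic points $0=a_0<\dots<a_l=1-M\epsilon$. Put $I_j=[a_j,a_{j+1})$, with the last interval closed. Along a further subsequence $\mathcal E$, we have $y_\epsilon(a_j)\to\xi_j$. Let $Q=Q_\epsilon$ be the polygon through the points $(a_j(\epsilon),\xi_j)$, with slope $q_j$ on $I_j$. It is subanalytic and is defined for *all* small $\epsilon$.

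Put $\omega_j=\epsilon\sup_{I_j}\|y'\|$. By (6), $\omega_j\to0$ on the pieces of early windows. Hence, along $\mathcal E$,

$$\sum_j\limsup\,\sup_{I_j}\|y-Q\|\le\delta,\qquad\sum_j\limsup\omega_j\le\delta .$$

If $\xi_{j+1}\ne\xi_j$, then $\|\xi_{j+1}-\xi_j\|\le(1+o(1))|I_j|\omega_j/\epsilon$. So in all cases $\limsup\epsilon\|q_j\|\le\limsup\omega_j$. By (5), there are real numbers $e_j>0$ with $\sum e_j\le C\delta$ such that, for small $\epsilon\in\mathcal E$,

$$\max\Big\{\sup_{I_j}\|y-Q\|,\ \ \omega_j,\ \ \epsilon\|q_j\|,\ \ \int_{I_j}\|y'-q_j\|\Big\}\le e_j. \tag{7}$$

*Step 5: all horizons.* For $s\in I_j$, define

$$\chi(s)=\min\{\|F_s(p)-q_j\|:\ \|p-Q(s)\|\le e_j\},$$

and let $p(s)$ be a minimizer. We make one subanalytic selection, with $\epsilon$, the radius and the coefficients of the affine piece as parameters. By (F2), the number of monotone pieces on $I_j$ of $\chi$ and of the coordinates of $p-Q$ is then bounded independently of $j,\delta,\epsilon$.

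For small $\epsilon\in\mathcal E$, the point $y(s)$ is admissible in this minimum. So (7) gives

$$\int_{I_j}\chi\le e_j,\qquad\epsilon\sup_{I_j}\chi\le2e_j,\qquad\epsilon\|q_j\|\le e_j. \tag{8}$$

These inequalities no longer involve $y$. By (F5) they are definable in $\mathbb R_{\rm an,exp}$. By (F2) they hold for all small $\epsilon$.

Now take $\epsilon=1/N$ with $N$ any large integer. For $s=n\epsilon$ and $s^+=s+\epsilon$, and with $Q'$ the right derivative,

$$\|T_sp(s)-p(s^+)\|\le\epsilon\chi(s)+\|Q(s^+)-Q(s)-\epsilon Q'(s)\|+\|(p-Q)(s^+)-(p-Q)(s)\| .$$

Sum over $n<N-M$.

- By piecewise monotonicity, the first terms total at most $\sum_j\big(\int_{I_j}\chi+C\epsilon\sup_{I_j}\chi\big)$.
- The second terms total at most $\epsilon\operatorname{Var}(Q')\le2\sum_j\epsilon\|q_j\|$.
- The third terms total at most $\operatorname{Var}(p-Q)\le C\sum_je_j$, jumps included.

By (8), each total is at most $C\delta$. Since every $T_s$ is nonexpansive and $x_0=Q(0)=0$,

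$$\|x_n-Q_\epsilon(n\epsilon)\|\le C\delta\qquad(0\le n\le N-M). \tag{9}$$

For fixed $s<1$, the bounded subanalytic function $Q_\epsilon(s)$ has a limit. By (8) and (9), all cluster points of $x_{\lfloor sN\rfloor}$ lie within $C\delta$ of it.

For $s=1$, inequality (9) gives $\|x_{N-M}-\xi_l\|\le C\delta$. Each of the last $M$ maps $T_{1-j\epsilon}$ converges pointwise as $\epsilon\to0$, by (F2). So the cluster points of $x_N$ also lie within $C\delta$ of one point.

As $\delta$ is arbitrary, $w(s)$ exists for every $s$. The sequence in Step 4 was arbitrary too, so (7) and (9) also give $y_\epsilon(s)\to w(s)$ for $s<1$.

*Step 6: the optimality equation.* Let $\Gamma(t,N)=\Gamma_{t/N}$. The points of $\Theta_\epsilon$ converge to a finite set, and any fixed compact interval avoiding that set is an early window. On such an interval, Lemma 1(a) shows that $w$ is absolutely continuous and $y_\epsilon\to w$ uniformly. Applying (5) and (6) to polygonal interpolants of $w$ gives $y_\epsilon'\to w'$ in $L^1$.

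For $h>0$, let $J_h^sz$ be the unique solution $p$ of $p=z+hF_s(p)$, that is,

$$p=\frac{\epsilon z+hT_sp}{\epsilon+h}. \tag{10}$$

The map $J_h^s$ is nonexpansive. For $h=1$, (10) is the Shapley equation of $\Gamma_s+z$ with discount rate $\epsilon/(1+\epsilon)$. Hence $J_1^sz\to g(\Gamma_s+z)$. Since $y_\epsilon=J_1^s(y_\epsilon-y_\epsilon')$, passing to a subsequence with $y_\epsilon'\to w'$ a.e. proves (3). ∎

**Comments on Theorem 3.** For unichain MDPs every gain is a constant vector, and (3) reduces to the usual adiabatic formula $w'=g(\Gamma_s)$.

In general, (3) determines $w$ forward in time between the exceptional points. Indeed, for any absolutely continuous solution $w$, the points $p=J_1^s(w-w')$ satisfy $p\to w$ and $F_s(p)\to w'$. Since $J_h^s$ is nonexpansive, the difference $u$ of two solutions satisfies $\|u\|\le\|u-hu'\|$ for all $h>0$. Thus $\|u\|$ is nonincreasing.

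Neither hypothesis can be dropped, even for Markov chains.

*Slow variation.* Two states with different rewards are swapped at every stage in the first half of play and are frozen in the second half. The data are semialgebraic, but the value depends on the parity of the number of swaps.

*Subanalyticity.* A $C^\infty$ path is not enough. Let $0\le\varphi\le1$ be a nonzero smooth function supported in $(1/2,1)$, and put $c_j=2^{-4^j}$. At stage $k$, the initial state is absorbed with probability $\sum_{j\ge1}c_j\varphi(2^jk/N)$. Even terms lead to a state with reward 1 and odd terms to a state with reward 0. For $N=c_j^{-2}$ we have $Nc_j2^{-j}\to\infty$ and $Nc_{j+1}\to0$. So the $j$-th term causes the absorption with probability tending to 1, and the average reward has both 0 and 1 as cluster points.

## 4 Application of Adiabatic Games: Online Control and Queuing Systems

### 4.1 Acting on the Iterates

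We return to the online scheme of [3], with damping added. Stage $n$ is played in $\Gamma_{s_n}$, and we write $L_s=L_{\Gamma_s}$. The maximizer computes

$$v_0=0,\qquad v_{n+1}=\tfrac12(v_n+L_{s_n}v_n).$$

In state $i$ at stage $n$, it plays an optimal action of the matrix game that defines $(L_{s_n}v_n)(i)$. It needs neither the horizon nor the future environment.

**Corollary 1 (Bounded regret).** *Let $\Gamma_s$, $s\in[0,1]$, be definable. Suppose that each equation $L_sh=h+c\mathbf 1$ has a solution with $c\in\mathbb R$ and $sp(h)\le H$, where $H$ is independent of $s$. Then there is a constant $C$ such that, for every monotone schedule and every $N$, this strategy guarantees the total value of the $N$-stage game minus $C$.*

*Proof.* Select solutions $h_s$ definably, with $h_s(1)=0$. They have bounded variation by (F2). Since $sp(v_{n+1}-h_{s_n})\le sp(v_n-h_{s_n})$, both $sp(v_n)$ and $sp(L_{s_n}v_n)$ are uniformly bounded.

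Put $Ev=(v_i-v_j)_{i,j}$, so that $\|Ev\|=sp(v)$. The maps

$$(\widetilde T_su)_{ij}=\inf_v\big[(EL_sv)_{ij}+\|u-Ev\|\big]$$

are definable and nonexpansive, and $\widetilde T_sE=EL_s$. With $f_n=L_{s_n}v_n-v_n$, Theorem 1 gives $S:=\sum_nsp(f_n)\le C$.

Let $X_n$ be the state and $r_n$ the reward at stage $n$, and put $\bar v_n=v_n-v_n(1)\mathbf 1$. Against any opponent, the strategy ensures

$$\mathbb E\big[r_n+\bar v_n(X_{n+1})-\bar v_n(X_n)\big]\ge\min f_n .$$

The corresponding strategy of the minimizer holds this expectation to at most $\max f_n$. Since $\|\bar v_{n+1}-\bar v_n\|\le sp(f_n)/2$, the $\bar v$ terms sum to at most $S$ in absolute value. So the strategy guarantees $\sum_{n<N}\min f_n-S$, while the value is at most $\sum_{n<N}\max f_n+S$. The difference is at most $3S$. ∎

### 4.2 Application to a Discrete-time Queuing System

The discrete-time queue in [3] has arrival probability $p$, a controlled service probability $q$, and capacity 2. For capacity at least 3, the empty and full states have no common successor, so $\gamma=1$.

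Theorems 2 and 3 apply at every capacity. They allow $p$ to reach 0 and the server to idle, in which case the model becomes multichain.

Suppose instead that $p$ follows a definable path in a compact subinterval of $(0,1)$, and that some action has $0<q<1$. Under that action all expected hitting times are uniformly bounded. The optimality equation then has a solution with constant gain [24], and the span of its bias is at most twice the largest of these hitting times. Corollary 1 applies.

## 5 Conclusions and Future Work

Finite stochastic games retain a limit value under slow subanalytic drift, whatever happens to their chain structure. A definable Lipschitz potential takes the place of the ergodicity coefficient.

Our constant $C_d$ is very large, and Theorems 2 and 3 give no rate of convergence. Useful quantitative bounds remain open. We also do not know whether Theorem 3 holds in every o-minimal structure.

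## Appendix A: Construction of the Potential

Fix a nonexpansive $T:K\to K$, and let $0\le\alpha\le1/2$. For $c\ge0$, put

$$T_\alpha=(1-\alpha)\mathrm{Id}+\alpha T,\qquad\sigma(x)=\|Tx-x\|,\qquad\rho_c(x)=\operatorname{dist}(x,\{\sigma\le c\}).$$

The sets $\{\sigma\le c\}$ are compact, and they are nonempty by Brouwer's theorem. We have

$$\sigma(T_\alpha x)\le\|TT_\alpha x-Tx\|+(1-\alpha)\sigma(x)\le\sigma(x).$$

So these sets are invariant under $T_\alpha$, and $\rho_c(T_\alpha x)\le\rho_c(x)$.

### A.1 A Potential for One Level of the Residual

**Lemma 2.** *Let $A=4d^2$. For each $c>0$ there is an $A$-Lipschitz function $R_c$ on $K$ such that $R_c(T_\alpha x)\le R_c(x)-\alpha c$ whenever $\sigma(x)\ge c$.*

*Proof.* Put $\iota x=(x,-x)\in\mathbb R^{2d}$ and

$$\Psi_i(u)=\min_{y\in K}\big[(\iota Ty)_i+\max_j(u-\iota y)_j\big].$$

Then $\Psi$ is order preserving, commutes with adding constants, and satisfies $\Psi\iota=\iota T$.

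For $b>0$, let $\Pi_bu$ be the least $w\ge u$ with $\Psi w\le w+b$. Such vectors exist because $\Psi$ has a fixed point, and their infimum is again such a vector. By minimality,

$$w=\Pi_bu\ \text{ and }\ w_i>u_i\quad\Longrightarrow\quad(\Psi w)_i=w_i+b. \tag{11}$$

The map $\Pi_b$ is order preserving and commutes with adding constants, so it is nonexpansive. Hence $M_b(u)=\max_i(\Pi_bu-u)_i$ is 2-Lipschitz.

Let $u=\iota x$, $f=\Psi u-u$, $w=\Pi_bu$ and $M=M_b(u)$. Put $u'=u+\alpha f=\iota T_\alpha x$ and $w'=(1-\alpha)w+\alpha\Psi w$. Then $w'\ge u'$. Since $w'\le w+\alpha b$, we also have $\Psi w'\le\Psi w+\alpha b\le w'+b$. Therefore $M_b(u')\le\max_i(w'-u')_i$.

Using $\Psi w-\Psi u\le M$ and $\Psi w-w\le b$, we get

$$(w'-u')_i\le(1-\alpha)(w-u)_i+\alpha M,\qquad(w'-u')_i\le M+\alpha(b-f_i). \tag{12}$$

In particular, $M_b(u')\le M_b(u)$.

Put $\beta=c/(2d)$ and $b_j=(2j-1)\beta$ for $1\le j\le d$. Suppose $\sigma(x)\ge c$. The vector $f$ has at most $d$ positive coordinates, and one of them is at least $c$. So for some $b=b_j$, no coordinate of $f$ lies in $(b-\beta,b+\beta)$. For this $b$, the inequality $w+b\ge\Psi u$ gives $M\ge c-b\ge\beta$.

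If $f_i\ge b+\beta$, the second bound in (12) is at most $M-\alpha\beta$.

If $f_i\le b-\beta$, we claim that $(w-u)_i\le M-\beta$. This is clear if $w_i=u_i$. Otherwise (11) gives $(w-u)_i+b-f_i=(\Psi w-\Psi u)_i\le M$. The first bound in (12) is then at most $M-(1-\alpha)\beta\le M-\alpha\beta$.

Thus $M_b(u')\le M-\alpha\beta$, and $R_c(x)=2d\sum_jM_{b_j}(\iota x)$ has the required properties. ∎

### A.2 Timed Points

A *timed point* is a pair $X=(x,t)\in K\times\mathbb R$. Let $Y=(y,t+\tau)$ with $\tau\ge0$. The *defect* $e(X,Y)$ is the least $e\ge0$ such that:

- **(E1)** $\|y-p\|\le\|x-p\|+\tau\sigma(p)+e$ for all $p\in K$;
- **(E2)** $\rho_c(y)\le\rho_c(x)+e$ for all $c\ge0$;
- **(E3)** for all $c>0$, either $\rho_c(y)\le e$ or $R_c(y)+c\tau\le R_c(x)+e$.

These conditions are closed and hold for $e=2$. They are a definable substitute for the statement that $Y$ lies on an orbit of $X$. The defect has four properties.

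1. It is $A$-Lipschitz in $x$.
2. It vanishes for $Y=(T_\alpha x,t+\alpha)$. For (E3), note that $\rho_c(y)>0$ implies $\sigma(x)>c$, and use Lemma 2.
3. For points in time order, $e(X,Z)\le e(X,Y)+e(Y,Z)$. Conditions (E1) and (E2) add directly. If $\rho_c(z)$ exceeds the sum of the defects, then $\rho_c(y)>e(X,Y)$ by (E2). So the second alternative of (E3) holds for both pairs, and these add too.
4. With $e=e(X,Y)$, there is $q\in K$ such that

$$\|q-y\|\le e,\qquad\tau\sigma(q)\le A\|x-y\|+e. \tag{13}$$

To prove (13), take $q=y$ if $\tau=0$. Otherwise (E3) gives $\rho_c(y)\le e$ for every $c>(A\|x-y\|+e)/\tau$, and compactness gives $q$.

Put $B=8A+11$ and define

$$D(X,Y)=\min_{p\in K}\big\{\|x-p\|+\tau\sigma(p)+(B-2)\|p-y\|\big\}.$$

This is 1-Lipschitz in $x$, and $D(Y,Y)=0$. Also $\|x-y\|\le D\le2B$, where the upper bound uses a fixed point of $T$.

A minimizer $p$ gives $D\ge\|x-y\|+(B-3)\|p-y\|$. Testing with $q$ from (13) gives $D\le(A+1)\|x-y\|+Be$. Since $B-3=8(A+1)$,

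$$Be(X,Y)\le\|x-y\|\quad\Longrightarrow\quad\|p-y\|\le\|x-y\|/8. \tag{14}$$

Next let $X,Y,Z$ be in time order, with consecutive durations $\tau,\tau'$ and consecutive defects $e,e'$. Then

$$-e\le D(X,Z)-D(Y,Z)\le B\big(\|x-y\|+e+e'\big). \tag{15}$$

The lower bound follows from (E1). For the upper bound, let $p$ be a minimizer for $D(Y,Z)$, take $q$ from (13), and put $c=\sigma(q)$. If $\sigma(p)\le c$, test $D(X,Z)$ with $p$. Otherwise $D(Y,Z)\ge\|y-z\|+\tau'c$. By (E2), $\rho_c(z)\le e+e'$, and therefore

$$D(X,Z)\le\|x-z\|+(\tau+\tau')c+(B-1)(e+e').$$

In both cases (13) gives (15).

### A.3 Chains

Fix the constants

$$m=2^{16^d}+1,\qquad\kappa=(4mB)^{-2},\qquad\eta=(4mB^2)^{-1},\qquad\Lambda=2m^2B+1/\eta .$$

A *chain with $n$ links* is a sequence of timed points $Z_i=(z_i,t_i)$, $0\le i\le n$, with nondecreasing times. Put

$$d_i=\|z_i-z_{i+1}\|,\qquad e_i=e(Z_i,Z_{i+1}),\qquad\Delta_{ij}=D(Z_i,Z_j)-D(Z_{i+1},Z_j)\quad(i<j).$$

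The *score* of the chain is

$$\mathcal S=\sum_{i<n}\Big[\kappa^{n-i}\sum_{j>i}\Delta_{ij}-\Lambda(n-i)e_i\Big].$$

**Lemma 3.** *Every chain with $m$ links has a shorter subchain with the same first point and at least the same score.*

*Proof.* Let $a<b<c\le m$. Delete $Z_{a+1},\dots,Z_b$, and let $\mathcal S'$ be the new score. We first estimate $\mathcal S'-\mathcal S$, and then choose the indices.

Links $a,\dots,b$ merge into one link. Their $\Delta$ terms telescope, and its defect is at most the sum of theirs. Thus each old link $i<b$ has its weight $w_i=\kappa^{m-i}$ raised to some $w_i'\in[w_i/\kappa,1]$, with $w_i'=w_b$ for $a\le i<b$. Its penalty coefficient falls by at least $\Lambda$. The terms of links $i\ge b$ are unchanged. With $E=\sum_{i<b}e_i$,

$$\mathcal S'-\mathcal S\ge\Lambda E+\sum_{i<b}\Big[(w_i'-w_i)\sum_{j>i,\ j\text{ kept}}\Delta_{ij}-w_i\sum_{j>i,\ j\text{ deleted}}\Delta_{ij}\Big].$$

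By (15), the subtracted term is at most $\kappa mBw_i'd_i+mBE$. Also $\Delta_{ij}+e_i\ge0$. So the first term is at least $\frac12w_i'(\Delta_{ij}+e_i)-me_i$ for any one kept index $j>i$.

For $i<a$, choose $j=i+1$ and use $\Delta_{i,i+1}\ge d_i$ and $\kappa mB\le1/2$. For $a\le i<b$, choose $j=c$. Writing $\ell_{ab}=\sum_{a\le i<b}d_i$, we obtain

$$\mathcal S'-\mathcal S\ge w_b\Big(\tfrac12\big[D(Z_a,Z_c)-D(Z_b,Z_c)\big]_+-\kappa mB\,\ell_{ab}\Big)+E/\eta. \tag{16}$$

*Case 1: $e_a\ge\eta d_a$ for some $a\le m-2$.* Take $b=a+1$ and $c=m$. The right side of (16) is at least $-d_a+e_a/\eta\ge0$.

*Case 2: $e_i<\eta d_i$ for all $i\le m-2$.* For $a<b\le m-1$, put $d_{ab}=\|z_a-z_b\|$ and $e_{ab}=\sum_{a\le i<b}e_i<\eta\ell_{ab}$. Take $q$ from (13) for the pair $(Z_a,Z_b)$. By (E1),

$$\|z_i-q\|\le(A+1)d_{ab}+3e_{ab}\qquad(a\le i\le b).$$

Hence $\ell_{ab}\le2m(A+1)d_{ab}+6m\eta\ell_{ab}$. It follows that

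$$0<\ell_{ab}\le4mB\,d_{ab},\qquad Be_{ab}\le d_{ab}. \tag{17}$$

Partition $K$ into $16^d$ cubes of side $1/8$. Colour the pair $(a,b)$ by the cube containing $(z_a-z_b)/d_{ab}$. As in the Erdős–Szekeres argument, assign to each of the indices $0,\dots,m-1$ the set of colours of the pairs ending there. Two indices $b<c$ receive the same set. So for some $a<b$, the pairs $(a,b)$ and $(b,c)$ have the same colour.

Let $p$ be a minimizer for $D(Z_a,Z_c)$. By (14) and (17), $\|p-z_c\|\le d_{ac}/8$. With $u=(z_a-z_b)/d_{ab}$, we can therefore write

$$z_b-p=d_{bc}u+\xi,\qquad z_a-p=(d_{ab}+d_{bc})u+\xi,\qquad\|\xi\|\le(d_{ab}+d_{bc})/4 .$$

The convex function $t\mapsto\|tu+\xi\|$ has average slope at least $1/2$ on $[0,d_{ab}+d_{bc}]$. The same is then true on $[d_{bc},d_{ab}+d_{bc}]$. Testing $D(Z_b,Z_c)$ with $p$ gives

$$D(Z_a,Z_c)-D(Z_b,Z_c)\ge\|z_a-p\|-\|z_b-p\|\ge d_{ab}/2 .$$

By (17), $\kappa mB\ell_{ab}\le d_{ab}/4$. So the right side of (16) is nonnegative. ∎

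**Proof of Proposition 1.** Let $W(x)$ be the supremum of the scores of all chains with $z_0=x$ and at most $m$ links. The chain with no links has score 0, so $0\le W\le2m^2B$. The point $z_0$ enters a score only through $e_0$ and the terms $D(Z_0,Z_j)$. Hence $W$ is $(m+\Lambda mA)$-Lipschitz.

By Lemma 3, chains with at most $m-1$ links give the same supremum. Take such a chain starting at $(T_\alpha x,t)$, and put $(x,t-\alpha)$ in front of it. The old terms of the score are unchanged. The new link has defect 0 and weight at least $\kappa^m$. Its $\Delta$ terms are nonnegative by (15), and the first is at least $\alpha\sigma(x)$. Thus

$$W(x)\ge W(T_\alpha x)+\kappa^m\alpha\sigma(x).$$

Set $V_T=\kappa^{-m}W$. The objects $\rho,\Psi,\Pi,R,e,D,W$ are obtained from $T$ by first-order formulas that depend only on $d$. So $V_T$ is definable in families, by (F1). ∎

## Appendix B: Variation of Definable Families

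**Lemma 4.** *Let $Z$ be a bounded open box, and let $f_\lambda:(0,1)\times Z\to\mathbb R$ be a bounded definable family, continuous in $z$. There are definable families of finite sets $E_\lambda$, of functions $\mu_\lambda$ with values in $[0,\infty]$, and of curves $z=z_{\lambda,M}$ in $Z$, for $M>0$, such that:*

*(i) $|f_\lambda(s',z)-f_\lambda(s,z)|\le\int_s^{s'}\mu_\lambda$ for all $z\in Z$ whenever $[s,s']$ misses $E_\lambda$;*

*(ii) for all but finitely many $s$, the function $f_\lambda$ is $C^1$ near $(s,z(s))$ and*

$$\min(M,\mu_\lambda(s))\le2\Big|\frac{d}{ds}f_\lambda(s,z(s))\Big|+2\,\big|\nabla_zf_\lambda\cdot z'(s)\big|. \tag{18}$$

*Proof.* Let $\Omega$ be the open set where $f_\lambda$ is $C^1$. By (F3), there is a finite set $E_\lambda$ off which $f_\lambda$ is jointly continuous and the fibre $\Omega_s$ is dense in $Z$. Put $\mu_\lambda(s)=\sup_{z\in\Omega_s}|\partial_sf_\lambda(s,z)|$.

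For a dense set of $z$, the line $(0,1)\times\{z\}$ has only finitely many points outside $\Omega$. This proves (i) for those $z$, and continuity proves it for all $z$.

By (F1), select $z(s)\in\Omega_s$ with $2|\partial_sf_\lambda(s,z(s))|\ge\min(M,\mu_\lambda(s))$. The chain rule gives (18). ∎

**Proof of Proposition 2.** Apply Lemma 4 on the interior of $K$. By (F2), the bounded functions $f_\lambda(s,z(s))$ and $z(s)$ have variation bounded uniformly in $(\lambda,M)$. The Lipschitz bound gives $|\nabla_zf_\lambda\cdot z'|\le C\|z'\|$. Integrating (18) and letting $M\to\infty$ gives $\int\mu_\lambda\le C$.

This bounds the total contribution of the steps that miss $E_\lambda\cup\{0,1\}$. At most $2|E_\lambda|+2$ nontrivial steps meet that set, and each contributes a bounded amount. ∎

## Appendix C: Proof of Lemma 1

We use Steps 1 and 2 of the proof of Theorem 3 and the nonexpansive resolvents $J_h^s$ defined by (10).

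### C.1 The Exceptional Times

Let $\|z\|\le3$ and $0<h\le1$. By (10), $p=J_h^sz$ satisfies $\|p\|\le\|z\|+h\le4$. The identity $p=J_{h'}^s\big(z+(1-h'/h)(p-z)\big)$ then gives

$$\|J_h^sz-J_{h'}^sz\|\le7|h-h'|/h. \tag{19}$$

Apply Lemma 4 to a coordinate $f$ of $J_h^sz$, with parameter $\epsilon$ and variable $(z,h)\in(-3,3)^d\times(0,1)$. Along the selected curve, (18), (19) and (2) give

$$\min(M,\mu(s))\le2\Big|\frac{df}{ds}\Big|+2\|z'\|+14\frac{|h'|}{h}\le\frac{C}{\operatorname{dist}(s,\Sigma_{\epsilon,M})},$$

where the sets $\Sigma_{\epsilon,M}$ have bounded size. Thus $\{\mu=\infty\}$ has measure $O(1/M)$ for every $M$. Being definable, it is finite.

Now repeat the estimate for the curve obtained by taking $M=1+\mu(s)$. Collect the finite sets that arise for all coordinates, together with 0 and 1, into $\Theta_\epsilon$. Then $s\mapsto J_h^sz$ is locally Lipschitz off $\Theta_\epsilon$, and almost everywhere

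$$\|\partial_sJ_h^sz\|\le C/\operatorname{dist}(s,\Theta_\epsilon)\qquad(\|z\|\le3,\ 0<h\le1). \tag{20}$$

### C.2 Proof of Part (a)

Let $I$ be an early window. Choose $c>0$ with $\operatorname{dist}(I,\Theta_\epsilon)\ge2c|I|$, and enlarge $I$ by $c|I|$ on each side. On the enlarged interval, $\|\partial_sJ_h^sz\|\le M/|I|$ for a constant $M$, by (20). Also $\epsilon\|y'\|\to0$ uniformly there, by (6). Let $Y_\epsilon(u)$, $-c\le u\le1+c$, be the rescaled solution.

Let $u<u'$ correspond to times $s<s'$. Put $h=s'-s$ and $z=y(s)-hy'(s)$. We claim that

$$\sup_{[s,s']}\|y-y(s)\|\le\big(3M+\|Y_\epsilon'(u)\|\big)(u'-u). \tag{21}$$

If $h\|y'(s)\|>2$, this follows from $\|y\|\le1$. Otherwise $\|z\|\le3$. The curve $p(\tau)=J_h^\tau z$, $s\le\tau\le s'$, starts at $y(s)$ and has length at most $M(u'-u)$. Moreover,

$$h\|F_\tau(p)\|=\|p-z\|\le M(u'-u)+h\|y'(s)\| .$$

Now (4) gives (21).

Pass to a subsequence along which the bounded measures $\|Y_\epsilon'\|\,du$ converge weakly to a measure $\nu$. By (21) and (5) with a constant $Q$,

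$$\nu((u,u'))\le H(u)(u'-u),\qquad H=C\big(3M+\liminf\|Y_\epsilon'\|\big).$$

Fatou's lemma gives $H\in L^1$.

We show that $\nu$ is absolutely continuous on $(-c,1+c)$. Let $E$ be a compact null subset. For large $\lambda$, the closure $S$ of $\{H\le\lambda\}$ has a point to the left of $E$. The bound $\nu((u,u'))\le\lambda(u'-u)$ extends to all $u\in S$.

Cover $E$ by finitely many open intervals of small total length $\beta$. Extend each to the left until its endpoint lies in $S$. The components of the union have left endpoints in $S$ and total length at most $\beta+|\{H>\lambda\}|$. Letting $\beta\to0$ gives

$$\nu(E)\le\lambda\,|\{H>\lambda\}|,$$

and the right side tends to 0 as $\lambda\to\infty$.

By Helly's theorem, a further subsequence of $Y_\epsilon$ converges pointwise to a function $Y$. On $[0,1]$, the increments of $Y$ are dominated by $\nu$, so $Y$ is absolutely continuous. The convergence is uniform there because $\nu$ has no atoms. ∎

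### C.3 Proof of Part (b)

For small $\epsilon$, the set $\Theta_\epsilon$ consists of a fixed number of subanalytic points. Cut $[0,1]$ at these points and at the midpoints between consecutive ones. Parametrize one resulting piece by $t=\operatorname{dist}(s,\Theta_\epsilon)\in[0,b(\epsilon)]$. The part $t\le\epsilon$ has length at most $\epsilon$. It remains to treat $[\epsilon,b]$ when $b>\epsilon$.

Let $G_t$ be the restriction of $J_t^{s(t)}$ to $K$, and measure distances between such maps uniformly on $K$. By (19) and (20), $t\mapsto G_t$ is locally Lipschitz. Its metric derivative

$$\mu(t)=\limsup_{t'\to t}\|G_{t'}-G_t\|/|t'-t|$$

is subanalytic in $(\epsilon,t)$. It satisfies

$$t\mu(t)\le C,\qquad\int_\epsilon^b\mu\le C. \tag{22}$$

The second bound is Proposition 2, since the integral is the length of the curve $G_t$.

Apply (F4) to $\mu$. Each nonzero cell boundary and centre $\theta$ is comparable in size to a power of $\epsilon$. So there are exponents $1=\kappa_0>\dots>\kappa_l$, with $b\asymp\epsilon^{\kappa_l}$, and a constant $R_0$ with the following property. For $R\ge R_0$ and small $\epsilon$, each interval

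$$\mathcal N_R=[R\epsilon^{\kappa_i},\ \epsilon^{\kappa_{i+1}}/R]$$

lies in one cell, and on it $|t-\theta|$ is uniformly comparable either to $t$ or to $|\theta|$. Hence on $\mathcal N_{R_0}$, the function $t\mu$ is zero or is comparable to a monomial $\epsilon^\beta t^q$.

For fixed $R$, the intervals complementary to the $\mathcal N_R$ in $[\epsilon,b]$ are windows. Their number does not depend on $R$. It therefore suffices to prove

$$\lim_{R\to\infty}\limsup_{\epsilon\to0}\operatorname{diam}y_\epsilon(s(\mathcal N_R))=0. \tag{23}$$

For a small $\zeta>0$, put

$$\psi(t)=(\epsilon^{\kappa_i}/t)^\zeta+(t/\epsilon^{\kappa_{i+1}})^\zeta .$$

Then $t\mu\le C\psi$ on $\mathcal N_{R_0}$. If $q\ne0$, this follows from the first bound in (22) at the appropriate endpoint. If $q=0$, the second bound forces $\beta>0$, and $\psi\ge\epsilon^{\zeta(\kappa_i-\kappa_{i+1})/2}$.

At $t_*=\epsilon^{(\kappa_i+\kappa_{i+1})/2}$, the nonexpansive maps $G_{t_*}$ converge pointwise by (F2), and hence uniformly, to a map $G^*$. The error is subanalytic in $\epsilon$, so it is bounded by a positive power of $\epsilon$. Decrease $\zeta$ if necessary and integrate $\mu$ from $t_*$. This gives

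$$\|G_t-G^*\|+t\mu(t)\le C\psi(t)\qquad\text{on }\mathcal N_{R_0}. \tag{24}$$

Let $R\ge R_0^2$. The component of $\mathcal N_{\sqrt R}\setminus\mathcal N_R$ that comes first in the time $s$ has logarithmic length $\frac12\log R$. Since $y$ has bounded length, this component contains a point $t_0$ at which $t_0\|y'\|\le C/\log R$.

At this point $y=J_{t_0}^{s(t_0)}(y-t_0y')$. So (24) gives

$$\|G^*y-y\|\le C/\log R+CR^{-\zeta/2}.$$

By compactness of $K$, the point $y(s(t_0))$ is within $\delta_R$ of a fixed point $z$ of $G^*$. Here $\delta_R\to0$ as $R\to\infty$, and $\delta_R$ does not depend on $\epsilon$.

The curve $p(t)=G_tz$ satisfies $F_{s(t)}(p)=(p-z)/t$. By (24), $\|p-z\|\le C\psi$ and

$$\int_{\mathcal N_{\sqrt R}}\big(\|p'\|+\|F_{s(t)}(p)\|\big)\,dt\le C\int_{\mathcal N_{\sqrt R}}\psi(t)\,\frac{dt}{t}\le CR^{-\zeta/2}.$$

By (4), $y$ stays within $\delta_R+CR^{-\zeta/2}$ of $z$ throughout $\mathcal N_R$. This proves (23). ∎
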